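# No Faster Rates for Best Response in the Frank-Wolfe Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Lai, Levy and Wang (2018) obtained an $O(1/T^2)$ Frank-Wolfe method on Gauge sets by replacing the best-responding player of the Frank-Wolfe game with a regularized leader. We show that best response had to be given up. Suppose the linear oracle is applied only to gradients of the objective, taken at feasible points or at points in the span of earlier answers. Then the optimal rate on Gauge sets is $T^{-1-o(1)}$, regardless of weights, optimism, line search or full correction. We also show that the exponent in the linear rate $\exp(-\Omega(\lambda BT/L))$ on strongly convex sets is optimal for span methods, up to a subpolynomial factor. The hard instances come from a recursive construction, and no quadratic objective can give the first bound.

## 1 Introduction

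Many first-order methods can be read as a pair of online learners playing a zero-sum game. To minimize a convex function $f$ over a set $\mathcal K$, one uses the payoff $g(x,y)=f^*(x)-\langle x,y\rangle$ and averages the moves of the $y$-player. Abernethy and Wang (2017) showed that FollowTheLeader against BestResponse is the Frank-Wolfe (FW) method, and this game is called the *FW game*. Other strategies give faster methods, and it is natural to ask which changes of strategy the extra speed requires.

Abernethy et al. (2018) proved two fast rates in this game, each with one linear optimization per round. On $\beta$-Gauge sets they made the $x$-player optimistic and let the $y$-player run BeTheRegularizedLeader with the squared gauge as regularizer. We call this method *Gauge FW*. Their analysis assumed a strongly convex objective, but the error is now known to be $O(L/(\beta T^2))$ for every convex $L$-smooth $f$ (Wang and Abernethy, 2018; Wang et al., 2021). On $\lambda$-strongly convex sets with $\|\nabla f\|\ge B$, they kept BestResponse and used adaptive weights. This recovers the rate $\exp(-\Omega(\lambda BT/L))$ of Levitin and Polyak (1966), Demyanov and Rubinov (1970) and Dunn (1979).

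The first method sends the oracle an *average* of gradients, and the second sends a *single* gradient. One might expect the difference to be cosmetic. If $f$ is quadratic, an average of gradients is the gradient at an averaged point. If $\mathcal K$ is a Euclidean ball about the origin, the oracle's answers are parallel to the gradients, so the averaging can be done afterwards. In both cases best responses to single gradients achieve $O(1/T^2)$.

We show that in general they do not. Our results are the following.

1. On $\beta$-Gauge sets, best responses to gradients leave an error of $L/(\beta T^{1+o(1)})$. This holds for all methods that stay in the span of the oracle's answers, and for all randomized methods whose queries are feasible (Theorem 1). Plain FW is therefore optimal in both classes up to $T^{o(1)}$.
2. Deterministic methods that may take the gradient anywhere still have error $\tilde\Omega(L/(\beta T^{4/3}))$ (Theorem 2).
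3. On strongly convex sets with $\kappa=L/(\lambda B)$, span methods need $\kappa^{1-o(1)}\log(1/\epsilon)$ rounds to reduce the error by a small factor $\epsilon$ (Theorem 3).

The $\Omega(1/T)$ bounds of Jaggi (2013) and Lan (2013) use a simplex, which has no curvature. For strongly convex objectives on strongly convex sets, Grimmer and Liu (2026) and Pokutta (2026) identified $T^{-4}$ as the optimal rate of unrestricted linear-oracle methods. A bound for unrestricted methods cannot give our results, since it also applies to Gauge FW. Closest to our work are two $\Omega(T^{-2})$ bounds on strongly convex sets for individual algorithms: FW with line search or short steps (Halbey et al., 2026), and fully corrective FW (Pokutta, 2026). We know of no earlier bound that separates best-response methods as a class from methods that average gradients.

Our proofs use several known tools. We hide directions behind a maximum of staggered pieces, as in Nemirovski and Yudin (1983) and the smoothed version of Guzmán and Nemirovski (2015). The instances are zero-chains in the spirit of Carmon et al. (2020). Like Grimmer and Liu (2026), we define the set by a nonsmooth function plus a quadratic, so that the oracle acts by thresholding. The new ingredient is an amplification step that makes a chain $m$ times longer while multiplying its smoothness constant by $O(m\log m)$, instead of the usual $m^2$.

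### 1.1 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $h^*$ is the Fenchel conjugate of $h$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\beta$-strongly convex* if it remains convex after subtracting $\frac\beta2\|\cdot\|^2$.

**Definition 1.** A compact convex set $\mathcal K\ni0$ is *$\beta$-Gauge* if $\gamma_{\mathcal K}^2$ is $\beta$-strongly convex, where $\gamma_{\mathcal K}(y)=\inf\{c>0:y\in c\mathcal K\}$.

**Definition 2.** A compact convex set $\mathcal K$ is *$\lambda$-strongly convex* if, for all $u,u'\in\mathcal K$ and $\alpha\in[0,1]$, it contains the ball of radius $\frac\lambda2\alpha(1-\alpha)\|u-u'\|^2$ about $\alpha u+(1-\alpha)u'$.

We write
$$\Lambda(x)=\exp\big((\log\log(x+16))^2\big),\qquad \chi(a)=\max_{0\le s\le1}\big(sa-s^2/2\big).$$
For $x\ge0$ we have $\Lambda(x)\ge e$ and $\Lambda(4x)\le\Lambda(x)^4$, and $\Lambda(x)=x^{o(1)}$ as $x\to\infty$. The function $\chi$ is convex, nondecreasing, 1-Lipschitz and 1-smooth. It vanishes for $a\le0$ and equals $a-1/2$ for $a\ge1$.

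Replacing $(\mathcal K,f)$ by $(c\mathcal K,c'f(\cdot/c))$ multiplies the error, $L/\beta$ and $B^2/L$ by $c'$, and leaves $L/(\lambda B)$ unchanged. We may therefore prove each theorem in one convenient normalization.

## 2 Best Responses in the FW Game

### 2.1 Algorithms

A *best-response method* starts from a given $y_0\in\mathcal K$. In round $t$ it picks a point $w_t$, the $x$-player plays $x_t=\nabla f(w_t)$, and the $y$-player answers
$$y_t\in\arg\min_{y\in\mathcal K}\langle\nabla f(w_t),y\rangle .$$
After $T$ rounds it outputs $w_{T+1}\in\mathcal K$, with error $f(w_{T+1})-\min_{\mathcal K}f$. The method knows $T$, the dimension and the constants of the problem class. We consider three kinds.

- A **span method** has $w_t\in\operatorname{span}\{y_0,\dots,y_{t-1}\}$ for all $t\le T+1$. It may use complete knowledge of $f$ and $\mathcal K$.
- A **feasible method** may be randomized and knows $f$ completely, but learns about $\mathcal K$ only from the $y_t$. On every instance, its points $w_t$ lie in $\mathcal K$ almost surely.
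- A **black-box method** is deterministic, may query anywhere, and observes $f(w_t)$, $\nabla f(w_t)$ and $y_t$.

In the FW game, FollowTheLeader and Optimistic-FTL play the gradient of $f$ at a weighted average of the earlier $y_s$. Against BestResponse they are span methods for any weights, including the adaptive weights of Abernethy et al. (2018). So is FW with any step sizes, and so are its away-step, pairwise and fully corrective variants. Some restriction on the $x$-player is needed: if she could play arbitrary vectors, every oracle call would count as a best response.

### 2.2 Best responses and proximal maps

Call $h$ a *squared norm* if $\sqrt h$ is a norm. Conjugates of squared norms are squared norms, as are blockwise sums and maxima on product spaces. For $\mu\ge0$, let $\operatorname{prox}_{\mu h}(p)$ be the unique $z$ with $p-z\in\mu\,\partial h(z)$. This point satisfies $h(z)\le h(p)$ and $\|z\|\le\|p\|$. Moreover $\operatorname{prox}_{\mu h}(cp)=c\operatorname{prox}_{\mu h}(p)$ for every real $c$. Define
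$$\Psi_h=h^*+\tfrac12\|\cdot\|^2,\qquad v_h(p)=p-\operatorname{prox}_h(p).$$
Since $y\in\partial h(p-y)$ is equivalent to $p-y\in\partial h^*(y)$, we have
$$y=v_h(p)\iff p\in\partial\Psi_h(y).\tag{1}$$

**Lemma 1.** *The set $\mathcal K_h=\{2\Psi_h\le1\}$ is centrally symmetric and 2-Gauge. For $p\ne0$, the minimizer of $\langle p,\cdot\rangle$ over $\mathcal K_h$ is a multiple of $v_h(p)$.*

*Proof.* The squared gauge is $2h^*+\|\cdot\|^2$. A minimizer $y$ satisfies $-p\in\tau\,\partial\Psi_h(y)$ for some $\tau>0$, so $y=-v_h(p)/\tau$ by (1). ∎

**Lemma 2.** *Let $h(p)=\max_jh_j(p_j)$, where the $h_j$ are squared norms on the factors of a product space, and let $z=\operatorname{prox}_{\mu h}(p)$. Then $z_j=\operatorname{prox}_{\mu_jh_j}(p_j)$ for some $\mu_j\in[0,\mu]$. If $h_j(p_j)<h(z)$, then $z_j=p_j$.*

*Proof.* A subgradient of a maximum is a convex combination of subgradients of the active pieces. Let $\mu_j$ be $\mu$ times the weight of piece $j$. If $h_j(p_j)<h(z)$, then $h_j(z_j)<h(z)$, so piece $j$ is inactive and $\mu_j=0$. ∎

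## 3 Slow convergence in the FW game

In this section we show that best-response methods cannot match Gauge FW. All methods start at $y_0=0$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $L,\beta>0$ and $T\ge1$. For every span method and every feasible method, there are a centrally symmetric $\beta$-Gauge set and a convex $L$-smooth function on which its expected error after $T$ rounds is at least*
$$\frac{L}{\beta\,T\,\Lambda(T)^{C}}.$$
*A single instance serves for all span methods.*

A $\beta$-Gauge set has squared diameter at most $8/\beta$. Plain FW, which belongs to both classes, therefore has error at most $16L/(\beta T)$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $L,\beta>0$ and $T\ge1$, every black-box method has error at least*
$$\frac{cL}{\beta\,T^{4/3}\log(T+1)}$$
*on some $\beta$-Gauge set and some convex $L$-smooth function.*

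We treat span methods here. Feasible and black-box methods are treated in Appendices A and B.

### 3.1 Chains

**Definition 3.** An *$(N,S)$-chain* consists of a Euclidean space $E$, subspaces $\{0\}=V_0\subset\dots\subset V_N=E$, a squared norm $h$ on $E$, and a convex $S$-smooth function $\varphi$ on $E$, with two properties.

- **(C1)** $\varphi(0)\le2$, and everywhere $\varphi\ge1$ and $\|\nabla\varphi\|^2\le S$.
- **(C2)** There is $\eta>0$ such that, whenever $t<N$, $\operatorname{dist}(w,V_t)\le\eta$ and $\mu\in[0,1]$, the vectors $p=\nabla\varphi(w)$ and $z=\operatorname{prox}_{\mu h}(p)$ satisfy
$$p-z\in V_{t+1}\qquad\text{and}\qquad h(z)\ge1.$$

With $\mu=1$, property (C2) says that a best response advances by at most one subspace. Our aim is to make $S$ nearly linear in $N$. Note that $S$ may always be increased.

**Lemma 3 (Amplification).** *Let $k\ge3$ be an integer, $M=4^k$ and $m=M/16$. If an $(N,S)$-chain exists, then so does an $(mN,S')$-chain with*
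$$S'=(2k+4)\,M\,(M+2S).$$

**Corollary 1.** *There is an absolute constant $C_0\ge3$ such that an $(N,N\Lambda(N)^{C_0})$-chain exists for every $N=4^n$, $n\ge0$.*

*Proof.* Take $E=\mathbb R$, $h(p)=p^2/8$ and $\varphi(w)=1+\chi(4w+5/4)$. For $|w|\le1/16$ we have $p=4$ and $z=4/(1+\mu/4)\ge16/5$, so $h(z)\ge1$. This is a $(1,16)$-chain.

We now build $(4^n,\rho_n4^n)$-chains with $\rho_n\ge16$. Lemma 3 with $k=3$ gives $\rho_1=15360$. For $n\ge2$, apply the lemma with $k=\lfloor n/2\rfloor+2$ to the chain of length $4^{\lceil n/2\rceil}$. Here $M=16\cdot4^{\lfloor n/2\rfloor}\le S$, so we may take
$$\rho_n=48(n+8)\,\rho_{\lceil n/2\rceil}.$$
The recursion has depth $\lceil\log_2n\rceil$, and hence $\log\rho_n=O(\log^2(n+2))$. ∎

### 3.2 Proof of Lemma 3

The new chain has $m$ blocks with slightly decreasing scores, and only blocks of highest score appear in the response. To expose the next block, a method must lower the score of the current one. It can lower one term of that score by about $\theta$. However, doing so switches on a copy of the old chain with amplitude about $\sqrt\theta$, which restores the score until the copy has been traversed.

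An average of gradients escapes this mechanism. Mixing the gradients for $\theta=0$ and $\theta=1$ gives an intermediate $\theta$ with amplitude only $O(\theta)$.

**One block.** Let $r_i=2^{-i}$ for $0\le i\le k$, and let $X=2k+3$. Consider the polytope
$$\mathcal P=\big\{(\theta,\sigma_0,\dots,\sigma_k):\ 0\le\theta\le1,\ \ 0\le\sigma_i\le\min(r_i,\theta/r_i)\big\}.$$
On $Z=\mathbb R\times E^{k+1}$, with points $(\omega,u)=(\omega,u_0,\dots,u_k)$, define
$$A(\omega,u)=\big(\sqrt M\omega-X,\ r_0\varphi(u_0/r_0),\dots,r_k\varphi(u_k/r_k)\big),$$
$$G(\omega,u)=\max_{c\in\mathcal P}\Big(\langle A(\omega,u),c\rangle-\tfrac12\|c\|^2\Big).$$
Points of $\mathcal P$ have nonnegative coordinates, so $G$ is a maximum of convex functions. The maximizer $c=(\theta,\sigma)$ is the projection of $A(\omega,u)$ onto $\mathcal P$, and
$$\nabla G=\big(\sqrt M\theta,\ \sigma_0\nabla\varphi(u_0/r_0),\dots,\sigma_k\nabla\varphi(u_k/r_k)\big).\tag{2}$$
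We need three facts about $G$.

*(a) $G$ is $(M+2S)$-smooth.* The Jacobian $J$ of $A$ is block diagonal, with operator norm at most $\sqrt{M+S}$, and $\nabla G=J^\top c$. For two points at distance $d$,
$$\|J^\top c-\tilde J^\top\tilde c\|\le\|J\|\,\|c-\tilde c\|+\|(J-\tilde J)^\top\tilde c\|\le(M+S)d+Sd.$$
The first term uses that projection is nonexpansive, and the second uses $\tilde\sigma_i\le r_i$.

*(b) $G$ vanishes near the origin.* Every $c=(\theta,\sigma)\in\mathcal P$ has $\sigma_ir_i\le\theta$, so
$$\langle A,c\rangle\le\theta\Big(\sqrt M\omega-X+\sum_i\varphi(u_i/r_i)\Big).$$
At the origin the bracket is at most $-X+2(k+1)=-1$. It stays negative nearby, and there the maximizer is $c=0$.

*(c) At every point, the maximizer satisfies*
$$\sum_i\sigma_i^2\ \ge\ \frac\theta4-\frac1{4M}.\tag{3}$$
The coordinate of $A$ paired with $\sigma_i$ is at least $r_i$, because $\varphi\ge1$. Given $\theta$, the projection therefore takes the largest allowed value $\sigma_i=\min(r_i,\theta/r_i)$. If $\theta<1/M$, then (3) is trivial. Otherwise $r_k^2\le\theta\le r_0^2$, so some $i$ has $\theta/4\le r_i^2\le\theta$, and for this index $\sigma_i=r_i$.

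**The new chain.** Let $E'=Z^m$, with blocks $w_j=(\omega_j,u_j)$. For $1\le j\le m+1$ put $b_j=\sqrt{1-4j/M}$, and note that $1/2\le b_j^2\le1$. Define
$$\Phi(w)=\sum_{j=1}^m\big(G(w_j)-b_j\sqrt M\omega_j\big),\qquad h'(p)=\max_{j\le m}h_Z(p_j),$$
where the score of a block is
$$h_Z(\pi,q_0,\dots,q_k)=\frac{\pi^2}{8M}+\sum_ih(q_i).$$
Let $W_0=\{0\}$, and let $W_\ell=\mathbb R\times V_\ell^{k+1}$ for $1\le\ell\le N$. Set
$$V'_{(j-1)N+\ell}=Z^{j-1}\times W_\ell\times\{0\}\qquad(1\le j\le m,\ 0\le\ell\le N).$$
This is consistent because $W_N=Z$. Finally, with $\Delta=m(X+1)$, let
$$\varphi'(w)=2+\Phi(4\Delta w)/\Delta .$$

**Property (C1).** Fact (b) gives $\Phi(0)=0$. Choosing $c=(b_j,0)$ in the definition of $G(w_j)$ gives $\Phi\ge-\Delta$. Hence $\varphi'(0)=2$ and $\varphi'\ge1$.

We have $\nabla\varphi'(w)=4\nabla\Phi(4\Delta w)$. By (a), $\varphi'$ is smooth with constant $16\Delta(M+2S)=S'$. By (2), together with $|\theta-b_j|\le1$ and $\sum_ir_i^2\le2$, we get $\|\nabla\varphi'\|^2\le16m(M+2S)\le S'$.

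**Property (C2).** Write $t=(j-1)N+\ell$ with $0\le\ell<N$. Let $w$ be close to $V'_t$, and put $p=\nabla\Phi(w)$ and $z=\operatorname{prox}_{\mu h'}(p)$. By homogeneity, it suffices to prove that $p-z\in V'_{t+1}$ and $h'(z)\ge1/16$.

Let $(\omega,u)$ be block $j$ of $w$, and let $(\theta,\sigma)$ be its maximizer. We take $w$ close enough to $V'_t$ that every later block lies in the open neighborhood from (b), and every $u_i/r_i$ is within $\eta$ of $V_\ell$. One positive distance works for all $t$ and $w$.

By Lemma 2, $z_j=\operatorname{prox}_{\mu_jh_Z}(p_j)$ for some $\mu_j\in[0,1]$. Since $h_Z$ is separable, the components of $z_j$ are
$$\frac{\sqrt M(\theta-b_j)}{1+\mu_j/(4M)}\qquad\text{and}\qquad\sigma_i\operatorname{prox}_{\mu_jh}\big(\nabla\varphi(u_i/r_i)\big),\quad0\le i\le k.$$
Property (C2) of the old chain shows that $p_j-z_j\in W_{\ell+1}$, and that copy $i$ contributes at least $\sigma_i^2$ to $h_Z(z_j)$. Using (3),
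$$\begin{aligned}
h_Z(z_j)&\ge\frac{(\theta-b_j)^2}{8}\Big(1-\frac1{2M}\Big)+\sum_i\sigma_i^2\\
&\ge\frac{b_j^2-2\theta}{8}-\frac1{16M}+\frac\theta4-\frac1{4M}\\
&=\frac{b_j^2}{8}-\frac5{16M}\ >\ \frac{b_{j+1}^2}{8}\ \ge\ \frac1{16}.
\end{aligned}$$
Every later block $j'>j$ has $p_{j'}=(-\sqrt Mb_{j'},0)$ by (b). Its score is $b_{j'}^2/8<h'(z)$, so Lemma 2 gives $z_{j'}=p_{j'}$. Thus $p-z\in V'_{t+1}$. ∎

### 3.3 Proof of Theorem 1 for span methods

We append a coordinate that lowers the objective substantially but is revealed last. Given an $(N,S)$-chain, let $\hat E=E\times\mathbb R$. Let $\hat V_t=V_t\times\{0\}$ for $t\le N$, and $\hat V_{N+1}=\hat E$. Define
$$\psi(w,\zeta)=\frac{\varphi(32w)-2}{32}-\zeta,\qquad\hat h(p,\pi)=\max\{h(p),\pi^2/2\},\qquad\Psi=\Psi_{\hat h}.$$

**Lemma 4.** *These objects have the following properties.*

1. *$\psi$ is convex and $32S$-smooth, and $1\le\|\nabla\psi\|^2\le S+1$.*
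2. *$\psi(w,\zeta)\ge-\zeta-1/32$, $\ \psi(0,\zeta)\le-\zeta$, and $\Psi(0,\zeta)=\zeta^2$.*
3. *There is $\eta\in(0,1/8]$ such that $v_{\hat h}(\nabla\psi(y))\in\hat V_{t+1}$ whenever $t\le N$ and $\operatorname{dist}(y,\hat V_t)\le\eta$.*

*Proof.* Parts 1 and 2 follow from (C1) and the identity $\hat h^*(0,\zeta)=\zeta^2/2$. Part 3 is trivial for $t=N$. For $t<N$, apply Lemma 2 to $\nabla\psi=(\nabla\varphi(32w),-1)$. By (C2), the proximal map moves the first component by a vector of $V_{t+1}$ and leaves it with $h$-value at least 1. The last coordinate has score $1/2<1$, so it does not move. ∎

Choose a power of four with $T\le N<4T$, and take the chain of Corollary 1. Let $f=\psi$ and $\mathcal K=\mathcal K_{\hat h}$. By Lemmas 1 and 4 and induction, $y_t\in\hat V_t$ for all $t\le T$. The output therefore has $\zeta=0$ and value at least $-1/32$.

The point $(0,1/\sqrt2)$ is feasible and has value at most $-1/\sqrt2$, so the error exceeds $1/2$. This instance has $\beta=2$ and $L=32S$. After rescaling, the error is at least $L/(32\beta S)$, where $S\le4T\Lambda(T)^{4C_0}$. ∎

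The proof only tracks subspaces, so the bound also holds if a span method makes any number of queries in each round.

## 4 Linear convergence on strongly convex sets

We now turn to the setting in which BestResponse converges linearly. Acceleration would replace $\kappa=L/(\lambda B)$ by $\sqrt\kappa$ in the exponent. The next theorem shows that span methods cannot even achieve $\kappa^{0.99}$.

**Theorem 3.** *There are absolute constants $C,\kappa_0$ such that the following holds whenever $L,\lambda,B>0$, $\kappa=L/(\lambda B)\ge\kappa_0$ and $T\ge1$. There are a $\lambda$-strongly convex set $\mathcal K$, a convex $L$-smooth $f$ with $\|\nabla f\|\ge B$ everywhere, and a point $y_0\in\mathcal K$ of error at most $B^2/L$, such that every span method started at $y_0$ has error at least*
$$2^{-11}\,\frac{B^2}{L}\,\exp\Big(-\Lambda(\kappa)^C\,\frac{\lambda B}{L}\,T\Big)$$
*after $T$ rounds.*

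*Proof.* We concatenate shrinking copies of the instance of Lemma 4. The last coordinate of each copy switches on the next copy.

Let $N$ be the largest power of four for which $S=N\Lambda(N)^{C_0}\le\kappa/204$. It exists when $\kappa_0$ is large, and maximality gives $N\ge\kappa/(816\Lambda(\kappa)^{C_0})$. Note that $S\ge16$. Put $R=\sqrt\kappa$. We use the normalization
$$L=\kappa/3,\qquad\lambda=1/(3R),\qquad B=R,$$
in which $B^2/L=3$.

**The objective.** Let $\nu=1/16$ and $n=\lfloor T/(N+1)\rfloor$. Write the blocks of $y\in\hat E^{n+1}$ as $y^{(i)}=\nu^i(w^{(i)},\zeta_i)$ for $0\le i\le n$, and set $\zeta_{-1}=1/16$. Define
$$f_0(y)=\sum_{i=0}^n\nu^{2i}\,\chi\big(\psi(w^{(i)},\zeta_i)+32\zeta_{i-1}\big),\qquad f(y,s)=f_0(y)+Rs.$$
The function $\Gamma(u,c)=\chi(\psi(u)+2c)$ is convex and $\sqrt{S+5}$-Lipschitz, and it is smooth with constant $32S+(S+5)\le34S$. Term $i$ of $f_0$ equals $\nu^{2i}\Gamma(y^{(i)}/\nu^i,c/\nu^i)$, where $c$ is the last coordinate of $y^{(i-1)}$, or $c=1$ when $i=0$.

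Terms of equal parity involve disjoint variables, so $f_0$ is $68S$-smooth, and $68S\le L$. Also $\|\nabla f_0\|\le\sqrt{S+5}/(1-\nu)\le R$, while $\|\nabla f\|\ge R$.

**The set.** Let $H(p)=\sum_i\hat h(p^{(i)})$, so that $\Psi_H(y)=\sum_i\Psi(y^{(i)})$ and $v_H$ acts blockwise. Define
$$r(y)=\max_{\|z\|\le R}\big(\langle z,y\rangle-H(z)\big),\qquad\Theta(y,s)=r(y)+\tfrac12\|y\|^2+\tfrac12s^2,\qquad\mathcal K=\{\Theta\le R^2/2\}.$$
The function $r$ is convex, nonnegative and $R$-Lipschitz, with $r(0)=0$. Thus $\mathcal K$ lies in the ball of radius $R$, and $\Theta$ is $3R$-Lipschitz on the ball of radius $2R$. For $u,u'\in\mathcal K$, strong convexity gives
$$\Theta(\alpha u+(1-\alpha)u')\le R^2/2-\tfrac12\alpha(1-\alpha)\|u-u'\|^2.$$
So $\mathcal K$ contains the ball about this point of radius $\alpha(1-\alpha)\|u-u'\|^2/(6R)$, which is at most $R/6$. Hence $\mathcal K$ is $\lambda$-strongly convex.

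We start at $(0,-R)$. Since $f_0\ge0$, the initial error is at most $f_0(0)\le\chi(2)\le3$.

**Best responses.** Let $(y,s)$ minimize $\langle(p,R),\cdot\rangle$ over $\mathcal K$, where $\|p\|\le R$. The optimality conditions give $\tau>0$ such that $s=-R/\tau$ and $q-y\in\partial r(y)$, where $q=-p/\tau$. Since $|s|\le R$, we have $\tau\ge1$.

The point $z=\operatorname{prox}_H(q)$ therefore has $\|z\|\le R$. Because $q-z\in\partial H(z)$, it attains the maximum defining $r(q-z)$, so $z\in\partial r(q-z)$. The inclusion $q-y\in\partial r(y)$ has a unique solution, and we conclude that
$$y=q-z=v_H(-p/\tau).\tag{4}$$
Moreover, $r(y)+\frac12\|y\|^2\le\langle z,y\rangle+\frac12\|y\|^2\le\frac12\|q\|^2$. The constraint is active, so $R^2\le\|q\|^2+s^2\le2R^2/\tau^2$. In particular $1\le\tau\le2$.

**Progress of a span method.** For $t=i(N+1)+\ell$ with $0\le i\le n$ and $0\le\ell\le N$, let
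$$Y_t=\hat E^{\,i}\times\hat V_\ell\times\{0\}\times\mathbb R,$$
where the last factor is the $s$-coordinate. At a point of $Y_t$, every term of $f_0$ after term $i$ has $\chi$-argument $\psi(0)\le0$, and hence zero gradient. So block $i$ of $\nabla f_0$ is a multiple of $\nabla\psi(w^{(i)},\zeta_i)$, and all later blocks vanish.

By (4) and Lemma 4, for $t<T$ the best response lies in $Y_{t+1}$. The starting point lies in $Y_0$, so the output lies in $Y_T$ and has $\zeta_n=0$.

**The minimizer.** The minimizer $(y^*,s^*)$ of $f$ over $\mathcal K$ is a best response to its own gradient. By (4) and (1), $y^*$ minimizes $f_0+\tau\Psi_H$, where $\tau\in[1,2]$ is its multiplier. We claim that $\zeta_i^*\ge1/16$ for all $i$.

Suppose $i$ is the first index at which this fails, and let $\delta=1/4-\zeta^*_i>3/16$. Replace block $i$ of $y^*$ by $\nu^i(0,1/4)$. In units of $\nu^{2i}$, the changes are as follows.

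- The penalty $\tau\Psi_H$ rises by at most $2\Psi(0,1/4)=1/8$.
- Term $i+1$ of $f_0$, if present, rises by at most $32\nu^2\delta=\delta/8$.
- In term $i$, the value of $\psi$ drops from at least $-\zeta_i^*-1/32$ to a number in $[-9/32,-1/4]$. Since $32\zeta^*_{i-1}\ge2$, the argument of $\chi$ stays above 1. This term therefore falls by at least $\delta-1/32$.

The total change is at most $5/32-7\delta/8<0$. This contradiction proves the claim.

Finally, the Lagrangian $f+\tau(\Theta-R^2/2)$ is 1-strongly convex and is minimized at $(y^*,s^*)$. It is at most $f$ on $\mathcal K$, with equality at the minimizer. The output $(y,s)$ thus has error at least
$$\tfrac12\|y-y^*\|^2\ \ge\ \tfrac12(\nu^n/16)^2\ \ge\ 2^{-9}\,2^{-8T/N}.$$
Substituting the lower bound on $N$ and $B^2/L=3$ completes the proof. ∎

The set in this proof has diameter $2/(3\lambda)$. Choosing $B$ so that $\kappa=T^{1+o(1)}$ and $\Lambda(\kappa)^CT\le\kappa$ gives an error of $L/(\lambda^2T^{2+o(1)})$ for every span method, at fixed curvature and diameter.

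Some gaps remain. We do not know whether the factors $\Lambda^C$ can be removed, or where in $[1,4/3]$ the optimal exponent for black-box methods lies. Our objectives are not strongly convex, and our dimensions grow with $T$. Theorem 1 fixes $\beta$, and we do not claim its rate when $\lambda$ and the diameter are fixed instead.

## References

- J. Abernethy, K. A. Lai, K. Y. Levy, and J.-K. Wang. Faster rates for convex-concave games. COLT, 2018.
- J. Abernethy and J.-K. Wang. On Frank-Wolfe and equilibrium computation. NeurIPS, 2017.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- V. Demyanov and A. Rubinov. *Approximate Methods in Optimization Problems*. Elsevier, 1970.
- J. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. *SIAM J. Control and Optimization*, 1979.
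- B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.
- M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. ICML, 2013.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- E. Levitin and B. Polyak. Constrained minimization methods. *USSR Computational Mathematics and Mathematical Physics*, 1966.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.
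- J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. NeurIPS, 2018.
- J.-K. Wang, J. Abernethy, and K. Y. Levy. No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization. arXiv:2111.11309, 2021.

## Appendix A. Proof of Theorem 1 for feasible methods

Both appendices use a sheared version of the set from Section 3.3.

**Lemma 5.** *Let $a\in\hat E$, $P\ge\sqrt{1+\|a\|^2}$ and $0<\delta\le1$. Then the set*
$$\mathcal K_{a,\delta}=\big\{(y,s)\in\hat E\times\mathbb R:\ 2\Psi(y)+(Ps-\langle a,y\rangle)^2/\delta^2\le1\big\}$$
*is centrally symmetric and 1-Gauge.*

*Proof.* Let $Q=\|y\|^2+(Ps-\langle a,y\rangle)^2$. By Cauchy-Schwarz, $P^2s^2\le(1+\|a\|^2)Q$. Hence $Q\ge\max(\|y\|^2,s^2)\ge\frac12\|(y,s)\|^2$. The squared gauge is $2\hat h^*(y)$ plus a quadratic form that is at least $Q$. ∎

Take the instance of Section 3.3. Let $D=\dim\hat E$, and fix an orthonormal basis in which every $\hat V_t$ is a coordinate subspace. Draw $a$ uniformly from $[-1,1]^D$. With $\eta$ from Lemma 4, set
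$$P=\sqrt{1+D},\qquad\delta=\frac{\eta}{2(T+1)\sqrt D},\qquad f(y,s)=\psi(y),\qquad\mathcal K=\mathcal K_{a,\delta}.$$
The function $f$ does not depend on $a$. The best response at $(y,s)$ is $(y',\langle a,y'\rangle/P)$, where $y'$ is the best response to $\nabla\psi(y)$ in $\mathcal K_{\hat h}$.

Fix the random seed of the method, and count its output as query $T+1$. Call query $t$ *near* if its $y$-part is within $\eta$ of $\hat V_{t-1}$. Consider a modified run that answers near queries truthfully and halts at the first query that is not near. By Lemma 4, whether this run reaches query $t$, and the query itself, depend only on the coordinates of $a$ in $\hat V_{t-1}$.

Condition on those coordinates, and suppose query $t$ is a point $(y,s)$ that is not near. Some coordinate of $y$ outside $\hat V_{t-1}$ then has magnitude at least $\eta/\sqrt D$. Feasibility requires $|Ps-\langle a,y\rangle|\le\delta$. Given all other coordinates of $a$, this confines the corresponding one to an interval of length at most $2\delta\sqrt D/\eta$. The query is thus feasible with probability at most $1/(2(T+1))$.

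The real run agrees with the modified run up to and including the first query that is not near, and its queries are feasible almost surely. By a union bound, all $T+1$ queries are near with probability at least $1/2$ over $a$ and the seed. In that case the output has $|\zeta|\le\eta\le1/8$, and its error is at least $1/\sqrt2-1/32-1/8>1/2$.

Hence some fixed $a$ gives expected error at least $1/4$. This instance has $\beta=1$ and $L=32S$, and rescaling finishes the proof. ∎

## Appendix B. Proof of Theorem 2

A black-box method can move along gradients, so the gradients must now hide the later coordinates as well. We amplify only once, starting from a smoothed Nemirovski function.

**The chain.** Let $n\ge2$ be the least power of two with $n^3\ge T$. On $\mathbb R^n$, let $V_t$ be spanned by the first $t$ coordinates, let $h=\frac12\|\cdot\|^2$, and define
$$\varphi(w)=1+\max_{\pi\ge0,\ \sum_i\pi_i\le1}\Big(\sum_{i=1}^n\pi_i\Big(3\sqrt n\,w_i+\frac{n-i+1}{n}\Big)-\frac{\|\pi\|^2}{4n}\Big).$$
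This function is convex and $18n^2$-smooth, and it satisfies (C1). Its gradient is $3\sqrt n\,\pi$, where $\pi$ is the maximizer.

Suppose $t<n$ and $\operatorname{dist}(w,V_t)\le1/(24n^{3/2})$. The derivative of the maximand in $\pi_{t+1}$ is at least $(n-t-5/8)/n>0$. For $i>t+1$, its derivative in $\pi_i$ is at most $(n-t-7/8)/n$. The maximizer therefore has total mass 1 and lies in $V_{t+1}$.

It follows that $p=\nabla\varphi(w)\in V_{t+1}$ and $\|p\|\ge3$. Since $\operatorname{prox}_{\mu h}(p)=p/(1+\mu)$, property (C2) holds.

Apply Lemma 3 with $m=n^2$. This gives an $(N,S)$-chain with $N=n^3$ and $S=O(n^4\log n)$. Build $\psi$ and $\Psi$ from it as in Lemma 4, and put $a=\nabla\psi(0)$. The blocks of $\nabla\Phi(w)-\nabla\Phi(0)$ are the vectors $\nabla G(w_j)$. Thus (2), fact (b) and the inclusion $\nabla\varphi(V_\ell)\subset V_{\ell+1}$ give
$$\nabla\psi(y)-a\in\hat V_{t+1}\qquad\text{for }y\in\hat V_t,\ t<N.\tag{5}$$

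**The instance.** Let $P=\sqrt{1+\|a\|^2}$, and write $s'=Ps-\langle a,y\rangle$. Take
$$f(y,s)=\psi(y)+s',\qquad\mathcal K=\mathcal K_{a,1}=\{2\Psi(y)+s'^2\le1\}.$$
The gradient of $f$ in the coordinates $(y,s)$ is $(\nabla\psi(y)-a,P)$. Writing the optimality conditions in the coordinates $(y,s')$ and using (1), we see that the $y$-part of the best response is a multiple of $v_{\hat h}(\nabla\psi(y))$. By (5) and Lemma 4, at a point of $\hat V_t\times\mathbb R$ with $t<N$, both the gradient and the best response lie in $\hat V_{t+1}\times\mathbb R$.

Feasible points with $\zeta=0$ have $f\ge-33/32$. The point with $y=(0,1/\sqrt6)$ and $s'=-2/\sqrt6$ is feasible and has $f\le-3/\sqrt6$. These two values differ by more than $1/6$.

**The rotation.** We finish with the resisting oracle of Nemirovski and Yudin (1983). Let $d=\dim\hat E+T+1$. For a linear isometry $U:\hat E\to\mathbb R^d$, consider the objective $f(U^\top y,s)$ over the set with squared gauge
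$$\gamma_{\mathcal K}^2(U^\top y,s)+\|y-UU^\top y\|^2.$$
This set is 1-Gauge, the objective is $32S$-smooth, and the optimal value is unchanged. The gradient and the best response at $(y,s)$ are those of the original instance at $(U^\top y,s)$, with $U$ applied to their $y$-parts.

We define $U$ as the method runs. After query $t$ is announced, extend $U$ from $\hat V_{t-1}$ to $\hat V_t$, choosing the new directions orthogonal to the $y$-parts of the first $t$ queries. After the output is announced, extend $U$ to $\hat E$ orthogonally to all queries and the output. The choice of $d$ leaves room for these extensions.

The $y$-part of query $t$ then satisfies $U^\top y\in\hat V_{t-1}$. Its answer depends only on the restriction of $U$ to $\hat V_t$, so all answers are consistent with the final instance. The output satisfies $U^\top y\in\hat V_T$, so it has $\zeta=0$ and error at least $1/6$. Since $n\le2T^{1/3}$, we have $S=O(T^{4/3}\log(T+1))$, and rescaling proves the theorem. ∎
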